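# Which Geometries Decompose Games? Helmholtz's Theorem and the Canonical Entropy of a Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** Legacci, Mertikopoulos and Pradelski showed that, under the Shahshahani metric, every finite game splits into a potential and an incompressible game, and that the incompressible games are exactly the harmonic ones. We ask which other geometries have this property, on the simplex or on any convex strategy set. Among all Riemannian metrics whose ascent dynamics have no regret, we show that the decomposition exists if and only if the metric solves the toric Kähler–Einstein equation on each factor of the strategy set. Up to learning rates, every convex body therefore carries exactly one such geometry. On the simplex it is that of exponential weights. In extensive-form games it comes from a dilated entropy with explicit weights, and in quantum games it differs from that of the von Neumann entropy. We then prove a sharp regret bound for this *canonical entropy*. On any $n$-dimensional convex body, the regret against a fixed strategy from a uniformly random start is stochastically dominated by the maximum of $n$ independent standard exponentials, with equality exactly at the apex of a pyramid. A suitable deterministic start guarantees regret at most $1+1/2+\dots+1/n$.

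## 1. Introduction

Whether learning in a game settles down or keeps cycling depends on how the players' incentives are aligned. Candogan et al. [6] made this precise by writing every finite game as the sum of a *potential* game, where interests are common, and a *harmonic* game, where they conflict. Their construction is combinatorial and does not refer to any learning rule.

Legacci, Mertikopoulos and Pradelski [17] recovered the same decomposition from the exponential weights dynamics. These dynamics perform steepest ascent in the Shahshahani metric, and they are divergence-free in that metric exactly when the game is harmonic. Thus the two Helmholtz components of the dynamics of a game are again the dynamics of games. This is remarkable, because games form a finite-dimensional space that the Helmholtz decomposition has no evident reason to preserve.

The authors of [17] regard this coincidence as unexpected. They observe that it disappears for the Euclidean metric, and they remark that it does not carry over to other regularized dynamics. This leads to the question studied here:

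*Which geometries admit a Helmholtz decomposition of games, and what replaces the Shahshahani metric when the strategy set is not a simplex?*

### Our contributions

We consider games with multi-affine payoffs on arbitrary convex bodies, a class that includes normal-form, extensive-form and quantum games. We allow every Riemannian metric whose ascent dynamics remain in the interior and have no regret.

1. *Classification* (Theorem 1). Every game decomposes if and only if each player's metric is a product of solutions of the toric Kähler–Einstein equation. For finite games, this characterizes exponential weights. On every other convex body, it selects a single regularizer, up to learning rates, and the results of [17] extend to it.
2. *A closed form in extensive-form games* (Theorem 2). The selected regularizer obeys Shannon's chain rule. On a game tree, it is a dilated entropy whose weights are products of ratios of subtree dimensions.
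3. *A sharp regret bound* (Theorem 3). Every Bregman ball of radius $t$ occupies at least a fraction $(1-e^{-t})^n$ of the body. Consequently, the regret bound $\log(n+1)$ of exponential weights extends to all convex bodies, at an additive cost smaller than $0.58$.

### Related work

Weighted harmonic games were studied by Abdou et al. [1]. Legacci et al. [18] proved that regularized learning is recurrent in these games for general regularizers, and Lazarsfeld et al. [16] obtained linear rates for optimistic variants. Recurrence therefore does not single out a geometry, whereas we show that the Helmholtz decomposition does. Euclidean decompositions of differentiable games appear in [19, 24]. Riemannian game dynamics are developed in [20], and their regret in the Hessian case is analyzed in [15]. Čencov's theorem [7] characterizes the Shahshahani metric by a different property, invariance under Markov embeddings.

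The Monge–Ampère equation that we encounter is classical. Its solvability is due to Wang and Zhu [23] for smooth toric Fano manifolds and to Berman and Berndtsson [2] for all convex bodies; see also [9]. Its solution on the simplex is well known [14], and Klartag [13] bounded its second derivatives. We use these results as they stand. To our knowledge, the equation has not been linked to games or to regret before. It was known that the Legendre transform of its solution is bounded [2]. Theorem 3 gives a dimensional bound that is optimal up to an additive $0.58$, and an exactly sharp bound in distribution.

The proof of Theorem 3 draws on two earlier ideas. Berman and Berndtsson [3, 4] combined Prékopa's theorem with Monge–Ampère measures of sublevel sets, and Colesanti [8] differentiated the Brunn–Minkowski inequality along support functions.

Finally, the entropic barrier [5] and the canonical barrier [11] are other convex functions attached to a convex body. They blow up at the boundary, so they do not give bounded regret.

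## 2. Preliminaries

### 2.1. Games on convex bodies

There are $N\ge2$ players. Player $i$ chooses $x_i$ in a convex body $\mathcal X_i\subset\mathbb R^{n_i}$, $n_i\geq1$, with nonempty interior $\mathcal X_i^\circ$ and centroid $b_i$. A *game* is a collection of payoff functions $u_i$ that are affine in each $x_j$ separately. The *payoff field* $v_i(x)=\nabla_{x_i}u_i(x)$ does not depend on $x_i$. We identify games with the same payoff fields, that is, we work up to strategic equivalence.

Finite games correspond to simplices, written in $n_i=|\mathcal A_i|-1$ coordinates, where $\mathcal A_i$ is the action set. Extensive-form games with perfect recall correspond to sequence-form polytopes, and quantum games to sets of density matrices.

### 2.2. Potential and harmonic games

A game is *potential* if $v_i=\nabla_{x_i}\phi$ for all $i$ and some multi-affine $\phi$. It is *harmonic with weights* $\lambda_i>0$ if
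$$\sum_i\lambda_i\,[u_i(b_i;x_{-i})-u_i(x)]=0\qquad\text{for all }x.\tag{HG}$$
We say *harmonic* when $\lambda_i=n_i+1$. For finite games, this is the definition of [6].

## 3. Learning via steepest ascent

Consider a single convex body $\mathcal X\subset\mathbb R^n$ and a smooth Riemannian metric $g$ on $\mathcal X^\circ$. Against a stream of payoff vectors $v(t)$, the steepest ascent dynamics are
$$\dot x=g(x)^{-1}v(t).\tag{SA}$$
The regret against $p\in\mathcal X$ is $\operatorname{Reg}_p(T)=\int_0^T\langle v(t),p-x(t)\rangle\,dt$, and we set $\operatorname{Reg}(T)=\max_p\operatorname{Reg}_p(T)$.

**Definition 1.** We call $g$ a *no-regret metric* if, for every bounded continuous $v(\cdot)$ and every $x(0)\in\mathcal X^\circ$, the solution of (SA) exists in $\mathcal X^\circ$ for all $t\geq0$ and $\limsup_{T\to\infty}\operatorname{Reg}(T)/T\le0$.

These metrics have an elementary description.

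**Proposition 1.** *A metric is a no-regret metric if and only if $g=\nabla^2h$ for a smooth function $h$ whose gradient is a diffeomorphism from $\mathcal X^\circ$ onto $\mathbb R^n$.*

We call $h$ the *regularizer* and write $\psi=h^*$ for its conjugate, so that $\nabla\psi=(\nabla h)^{-1}$. We extend $h$ to $\mathcal X$ by $h=\psi^*$. In the score variable $y=\nabla h(x)$, the dynamics read $\dot y=v$ and $x=\nabla\psi(y)$. The *Bregman divergence* is
$$D(p,x)=h(p)+\psi(y)-\langle p,y\rangle\ge0 .$$
When $h(p)<\infty$, differentiating in time gives
$$\operatorname{Reg}_p(T)=D(p,x(0))-D(p,x(T)).\tag{1}$$
A payoff stream can steer $x(T)$ anywhere in $\mathcal X^\circ$, and $\inf_xD(p,x)=0$. Hence $D(p,x(0))$ is exactly the worst-case regret against $p$.

On the simplex, the negative entropy $h=\sum_ax_a\log x_a$ gives the Shahshahani metric, and (SA) is the exponential weights dynamics.

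## 4. The geometry of no-regret learning

### 4.1. Incompressible games

Give each player a no-regret metric $g_i$. A game induces the vector field $v^\sharp=(g_i^{-1}v_i)_i$. Following [17], we call the game *incompressible* if $v^\sharp$ has zero divergence for the product metric. This condition is governed by the vector fields
$$K_i(x_i)=g_i^{-1}\nabla\log\det g_i(x_i)=-(\nabla\log\det\nabla^2\psi_i)(y_i),$$
which correspond to the Koszul forms of Hessian geometry [22].

**Proposition 2.** *Let $E(x)=\sum_i\log\det g_i(x_i)$. In every game,*
$$\operatorname{div}v^\sharp=-\tfrac12\sum_i\langle v_i(x),K_i(x_i)\rangle=-\tfrac12\,\frac{d}{dt}E(x(t)).\tag{2}$$

So incompressibility always produces a constant of motion. The link between the two, found in [17] for the Shahshahani metric, holds for every no-regret metric. What depends on the metric is the supply of incompressible games.

### 4.2. The canonical entropy

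We rely on the following result.

**Fact 1** (Berman and Berndtsson [2, Theorem 1.1]). *Let $P\subset\mathbb R^n$ be a convex body with centroid $0$. There is a smooth convex function $\varphi$ with $\det\nabla^2\varphi=e^{-\varphi}$ whose gradient is a diffeomorphism from $\mathbb R^n$ onto $P^\circ$. It is unique up to translations of $\mathbb R^n$, and $\varphi^*$ is continuous on $P$.*

Apply this to $P=\mathcal X-b$, where $b$ is the centroid of $\mathcal X$, and put $\psi_{\mathcal X}(y)=\varphi((n+1)y)/(n+1)+\langle b,y\rangle$. Then
$$\det\nabla^2\psi_{\mathcal X}=C\exp\big(-(n+1)\,[\psi_{\mathcal X}(y)-\langle b,y\rangle]\big)\tag{KE}$$
for some $C>0$. This is the toric Kähler–Einstein equation.

**Definition 2.** The *canonical entropy* of $\mathcal X$ is $h_{\mathcal X}=\psi_{\mathcal X}^*$, and the *canonical metric* is $g_{\mathcal X}=\nabla^2h_{\mathcal X}$. A metric $g$ is of *Einstein type* if, in suitable linear coordinates, $\mathcal X=\mathcal X^1\times\dots\times\mathcal X^r$ and $g=\bigoplus_kw_k\,g_{\mathcal X^k}$ for some $r\geq1$ and $w_k>0$.

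The function $h_{\mathcal X}$ is unique up to an affine term. The metric $g_{\mathcal X}$ and the divergence $D_{\mathcal X}$ are therefore unique, and they are compatible with affine changes of coordinates. The constants $w_k$ act as inverse learning rates.

On the simplex, $\psi=\log(1+\sum_{a=1}^ne^{y_a})$ satisfies $\det\nabla^2\psi=\prod_{a=0}^nx_a=\exp(\sum_ay_a-(n+1)\psi)$. So the canonical metric of the simplex is the Shahshahani metric.

## 5. Analysis and results

### 5.1. The geometries that decompose games

Our first result answers the question of the introduction.

**Theorem 1.** *Let $g_1,\dots,g_N$ be no-regret metrics. The following are equivalent.*

- *(a) Every game is the sum of a potential game and an incompressible game.*
- *(b) For every $i$, the payoff vectors $v_i(x)$ of the incompressible games span $\mathbb R^{n_i}$.*
- *(c) Every $K_i$ is an affine map.*
- *(d) Every $g_i$ is of Einstein type.*

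*In that case the decomposition is unique. If $g_i=w_ig_{\mathcal X_i}$ for all $i$, a game is incompressible if and only if it is harmonic with weights $(n_i+1)/w_i$.*

By (b), a single incompressible game whose payoff fields have full span already determines the geometry. For finite games, we obtain a converse to [17, Theorems 1 and 2].

**Corollary 1.** *Suppose that all $\mathcal X_i$ are simplices and all $g_i$ are no-regret metrics. Then (a) holds if and only if each $g_i$ is a multiple of the Shahshahani metric. The incompressible games coincide with the harmonic games if and only if, in addition, all the multiples are equal.*

In the other direction, the results of [17] extend to all strategy sets.

**Corollary 2.** *Under the canonical metrics, every game is uniquely the sum of a potential and a harmonic game. In a harmonic game, the dynamics preserve the Riemannian volume, which is finite. They conserve $\sum_i(n_i+1)D_{\mathcal X_i}(b_i,x_i)$ and are Poincaré recurrent.*

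For sufficiently symmetric metrics, there is no intermediate case.

**Corollary 3.** *Let $g_1,\dots,g_N$ be no-regret metrics. Suppose that $g_i$ is invariant under a group of affine symmetries of $\mathcal X_i$ whose linear parts act irreducibly on $\mathbb R^{n_i}$. Then either $g_i$ is a multiple of $g_{\mathcal X_i}$, or $v_i\equiv0$ in every incompressible game.*

*The second alternative holds for the log-barrier and the Tsallis entropies of order $q\in(0,1)$ on the simplex. It also holds for the von Neumann entropy on $d\times d$ density matrices, $d\ge2$.*

In particular, matrix exponential weights admits no nonzero incompressible game. The quantum version of the decomposition exists, but it requires a different regularizer.

*Remark 5.1.* The no-regret hypothesis cannot be dropped. Under the Euclidean metric, whose trajectories leave the interior, every game is incompressible. On the unit ball with $n\geq2$, the non-Hessian metric $g^{-1}=I-xx^\top$ satisfies $\operatorname{div}(g^{-1}\xi)=-n\langle\xi,x\rangle$, and it yields (a) by the argument of Step 4 in Appendix B.

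### 5.2. Extensive-form games

The canonical entropy can be computed recursively under two operations. One is the product. The other is the *join* of bodies $\mathcal Y_0,\dots,\mathcal Y_m$, which may be single points:
$$\{(t_1,\dots,t_m,\;t_0z_0,\dots,t_mz_m):\ t_a\ge0,\ \textstyle\sum_{a=0}^mt_a=1,\ z_a\in\mathcal Y_a\}.$$
It describes a player who draws $a$ with probability $t_a$ and then plays $z_a$. A point has canonical entropy $0$.

**Proposition 3.** *Up to affine terms, the following hold.*

- *(i) If $\mathcal X=\prod_k\mathcal Y_k$, then $h_{\mathcal X}=\sum_k\frac{\dim\mathcal Y_k+1}{\dim\mathcal X+1}\,h_{\mathcal Y_k}$.*
- *(ii) If $\mathcal X$ is the join of $\mathcal Y_0,\dots,\mathcal Y_m$, then $h_{\mathcal X}=\sum_at_a\log t_a+\sum_at_a\,h_{\mathcal Y_a}(z_a)$.*

Part (ii) is Shannon's chain rule, and it is the reason for the constant $n+1$ in (KE).

Now consider a player with perfect recall whose information sets $I$ have action sets $\mathcal A_I$ with $|\mathcal A_I|\ge2$. A *sequence* $\sigma$ is either $\varnothing$ or a pair $Ia$ with $a\in\mathcal A_I$. Let $\sigma(I)$ be the sequence that precedes $I$, and let $\mathcal C(\sigma)=\{J:\sigma(J)=\sigma\}$. The sequence-form polytope is defined by $x\ge0$, $x_\varnothing=1$ and $\sum_ax_{Ia}=x_{\sigma(I)}$, and we view it as a body in its affine hull. The dimensions of its subtrees are
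$$n_I=|\mathcal A_I|-1+\sum_an_{Ia},\qquad n_\sigma=\sum_{J\in\mathcal C(\sigma)}n_J .$$
The *dilated entropy* [12] with weights $w_I>0$ is
$$h_w(x)=\sum_Iw_I\sum_ax_{Ia}\log\frac{x_{Ia}}{x_{\sigma(I)}}.$$

**Theorem 2.** *The metrics of Einstein type on a sequence-form polytope are exactly the metrics $\nabla^2h_w$ with*
$$w_J=w_I\,\frac{n_J+1}{n_{Ia}+1}\qquad\text{whenever }J\in\mathcal C(Ia).\tag{3}$$
*The canonical metric has $w_J=(n_J+1)/(n_\varnothing+1)$ for $J\in\mathcal C(\varnothing)$.*

For example, suppose that a player decides whether to enter, and after entering observes one of two signals and makes a binary choice. Each of the two later decisions must then receive $2/3$ of the weight of the first.

Unit weights correspond to exponential weights on the reduced normal form [10]. They satisfy (3) only when no action is directly followed by two different information sets.

### 5.3. Regret considerations

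Theorem 1 selects the canonical entropy on geometric grounds. Our last theorem shows that it also retains the regret guarantee of exponential weights. Write $H_n=\sum_{k=1}^n1/k$. A *pyramid with apex $p$* is the convex hull of $p$ and a convex set in a hyperplane that does not contain $p$.

**Theorem 3.** *Let $x$ be uniformly distributed in a convex body $\mathcal X\subset\mathbb R^n$. For every $p\in\mathcal X$ and $t\ge0$,*
$$\mathbb P\big(D_{\mathcal X}(p,x)\le t\big)\ \ge\ (1-e^{-t})^n.\tag{4}$$
*In particular, $\mathbb E\,D_{\mathcal X}(p,x)\le H_n$. The expectation equals $H_n$ if and only if $\mathcal X$ is a pyramid with apex $p$, in which case (4) is an equality for all $t$.*

By (1), no comparator in any $n$-dimensional strategy set is harder to compete with, from a uniform start, than a pure strategy in a simplex. The random start can be removed. Let
$$\bar y=\mathbb E\,\nabla h_{\mathcal X}(x),\qquad\bar x=\nabla\psi_{\mathcal X}(\bar y).$$

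**Corollary 4.** *We have $D_{\mathcal X}(p,\bar x)\le H_n$ for all $p\in\mathcal X$. Consequently:*

- *(i) Under the canonical metric, the solution of (SA) starting at $\bar x$ satisfies $\operatorname{Reg}(T)\le H_n<\log(n+1)+0.58$ for every payoff stream and every $T$.*
- *(ii) Suppose that each function $\langle v_t,\cdot\rangle$ has oscillation at most $1$ on $\mathcal X$. Then the algorithm $x_t=\nabla\psi_{\mathcal X}(\bar y+\eta\sum_{s<t}v_s)$, with $\eta=\sqrt{H_n/((n+1)T)}$, has regret at most $2\sqrt{(n+1)H_nT}$ after $T$ rounds.*

On the simplex, every starting point has worst-case regret at least $\log(n+1)$, so (i) is optimal up to the additive constant.

Continuous-time regret can always be reduced by rescaling the metric. Part (ii) shows that (i) is not obtained in this way: the discrete-time bound is within a factor $O(\sqrt{\log(n+1)})$ of the standard $\Omega(\sqrt{nT})$ lower bound on the cube, valid for $T\geq n$.

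## 6. Concluding remarks

The identity between harmonic and incompressible games in [17] holds because the log-partition function solves the Kähler–Einstein equation of the simplex. No other no-regret geometry has this property, and the same equation supplies the missing geometry on every convex body.

We leave two questions open. We do not know whether some starting point always achieves regret $\log(n+1)$ in place of $H_n$. We also give no efficient method for evaluating $\nabla\psi_{\mathcal X}$ beyond bodies built from products and joins. The set of density matrices is the most natural next case.

## Appendix A. Basic facts on no-regret metrics

**Proof of Proposition 1.** Let $g$ be a no-regret metric. Any smooth periodic curve $x(t)$ in $\mathcal X^\circ$ solves (SA) for the bounded stream $v=g(x)\dot x$. Its regret against $p$ over one period is $\oint\langle g(x)\,dx,p-x\rangle$, which must be nonpositive. Reversing the curve shows that it is zero.

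Subtracting these identities for different $p$ gives $\oint g(x)\,dx=0$. Hence $g$ is the Jacobian of a smooth map. Since $g$ is symmetric and $\mathcal X^\circ$ is convex, this map is a gradient $\nabla h$. It is an injective local diffeomorphism because $g$ is positive definite. Along (SA) we have $\frac d{dt}\nabla h(x)=v$, so constant streams show that it is onto $\mathbb R^n$.

Conversely, given such an $h$, the curve $x(t)=\nabla\psi(y(0)+\int_0^tv)$ solves (SA) for all $t$. For $\varepsilon\in(0,1)$, the points $(1-\varepsilon)p+\varepsilon b$ form a compact subset of $\mathcal X^\circ$. Applying (1) to them gives $\operatorname{Reg}(T)\le C_\varepsilon+\varepsilon T\operatorname{diam}(\mathcal X)\sup_t|v(t)|$, and $\varepsilon$ is arbitrary. ∎

**Proof of Proposition 2.** In score coordinates, the metric is $\bigoplus_i\nabla^2\psi_i$, the volume density is $\prod_i(\det\nabla^2\psi_i)^{1/2}$, and $v^\sharp$ has components $v_i$. Since $v_i$ does not depend on $y_i$,
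$$\operatorname{div}v^\sharp=\tfrac12\sum_i\langle v_i,\nabla\log\det\nabla^2\psi_i\rangle.$$
Both equalities follow, because $\det\nabla^2\psi_i=1/\det g_i$ and $\dot y_i=v_i$. ∎

For every no-regret metric, the change of variables $x=\nabla\psi(y)$ gives
$$\int_{\mathbb R^n}\det\nabla^2\psi\,dy=\operatorname{vol}\mathcal X<\infty.\tag{A.1}$$

**Lemma A.1.** *Let $g$ be a no-regret metric on $\mathcal X$. If $\log\det\nabla^2\psi+\lambda\psi$ is affine for some $\lambda\in\mathbb R$, then $\lambda>0$, $K(x)=\lambda(x-b)$ and $g=\frac{n+1}\lambda g_{\mathcal X}$.*

*Proof.* Write $f=\det\nabla^2\psi=\exp(-\lambda\psi+\langle c,y\rangle+c_0)$. If $\lambda\le0$, the exponent is convex and thus bounded below by an affine function, contradicting (A.1).

So $\lambda>0$. The integrable log-concave function $f$ decays exponentially, and
$$0=\int\nabla f=\int(c-\lambda\nabla\psi)\det\nabla^2\psi=(c-\lambda b)\operatorname{vol}\mathcal X.$$
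Hence $c=\lambda b$, which gives the formula for $K$. Up to an additive constant, $z\mapsto\lambda\psi(z/\lambda)-\langle b,z\rangle$ solves the equation of Fact 1 for $\mathcal X-b$. By uniqueness, $\lambda h=(n+1)h_{\mathcal X}$ up to an affine term. ∎

## Appendix B. Proofs on Helmholtz decompositions

**Proof of Theorem 1.** Put $\delta(v)=\sum_i\langle v_i,K_i\rangle$. By (2), the incompressible games form the kernel of the linear map $\delta$.

*Step 1: (a) implies (c).* Let $\mathrm{Aff}_i$ be the space of affine functions on $\mathcal X_i^\circ$, and let $W_i$ be the span of the components of $K_i$. Then $\dim W_i=n_i$. Otherwise $\det\nabla^2\psi_i$ would be constant along all lines in some direction, contradicting (A.1).

The components of $v_i$ are arbitrary elements of $\mathrm{Aff}_{-i}=\bigotimes_{j\ne i}\mathrm{Aff}_j$. Therefore
$$\operatorname{im}\delta=\sum_iW_i\otimes\mathrm{Aff}_{-i}.$$
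Write $W_i=W_i^0\oplus W_i'$ with $W_i^0=W_i\cap\mathrm{Aff}_i$, and let $e_i=\dim W_i'\le n_i$.

The subspace $\sum_iW_i^0\otimes\mathrm{Aff}_{-i}$ of $\bigotimes_i\mathrm{Aff}_i$ has quotient $\bigotimes_i(\mathrm{Aff}_i/W_i^0)$, whose dimension is $\prod_i(e_i+1)$. Moreover, $\bigotimes_i\mathrm{Aff}_i$ and the $N$ spaces $W_i'\otimes\mathrm{Aff}_{-i}$ are distinct direct summands of $\bigotimes_i(\mathrm{Aff}_i\oplus W_i')$. It follows that
$$\dim\operatorname{im}\delta=\prod_i(n_i+1)-\prod_i(e_i+1)+\sum_ie_i\prod_{j\ne i}(n_j+1).$$

Under (a), $\operatorname{im}\delta$ is the image of the space of potential games, which has dimension $\prod_i(n_i+1)-1$. Hence
$$\sum_ie_i\prod_{j\ne i}(n_j+1)\le\prod_i(e_i+1)-1=\sum_ie_i\prod_{j<i}(e_j+1).$$
Each term on the left is at least the corresponding term on the right. If some $e_i$ is positive, relabel the players so that $e_1>0$. Since $N\ge2$, the first term on the left is then strictly larger, a contradiction. So all $e_i$ vanish, which is (c).

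*Step 2: (b) implies (c).* Let $Z_i=\{\xi:\langle\xi,K_i\rangle\text{ is affine}\}$, a linear subspace. In the identity $\delta(v)=0$, the terms with $j\ne i$ are affine in $x_i$, and $v_i$ does not depend on $x_i$. Thus
$$v_i(x)\in Z_i\quad\text{in every incompressible game.}\tag{B.1}$$
Under (b), this gives $Z_i=\mathbb R^{n_i}$.

*Step 3: (c) implies (d).* Drop the player index and write $K(x)=Mx+c$. The map $y\mapsto M\nabla\psi(y)+c$ is a gradient, so $M\nabla^2\psi(y)$ is symmetric for all $y$.

The field $K$ transforms as a vector under linear changes of coordinates, so we may assume that $\nabla^2\psi(0)=I$. Then $M$ is symmetric, and after a rotation it is diagonal, with distinct eigenvalues $\lambda_1,\dots,\lambda_r$. The symmetry of $M\nabla^2\psi(y)$ now says that $\nabla^2\psi(y)$ commutes with $M$. Hence it is block diagonal along the eigenspaces of $M$.

It follows that $\psi(y)=\sum_k\psi^k(y^k)$, and that $\mathcal X$ is the product of the closures $\mathcal X^k$ of the images of the maps $\nabla\psi^k$. On each block, $\log\det\nabla^2\psi^k+\lambda_k\psi^k$ has constant gradient. Lemma A.1 gives (d).

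*Step 4: (d) implies (a) and (b).* Choose coordinates adapted to the factors and centered at the centroids. Index the scalar coordinates of all players by $s$. By (KE), $K_s=\lambda_sx_s$ for some $\lambda_s>0$.

For any game, $\delta(v)=\sum_s\lambda_sx_sv_s$ is multi-affine and vanishes at the origin. On potentials, $\delta$ acts as $\sum_s\lambda_sx_s\partial_s$. This operator multiplies the monomial $\prod_{s\in S}x_s$ by $\sum_{s\in S}\lambda_s$, so it is invertible on multi-affine functions that vanish at the origin. There is thus a unique such $\phi$ with $\delta(v-\nabla\phi)=0$. This proves (a) and uniqueness.

For (b), let $s$ and $s'$ be coordinates of two different players. The game
$$v_s=x_{s'}/\lambda_s,\qquad v_{s'}=-x_s/\lambda_{s'},\qquad\text{all other components zero},\tag{B.2}$$
is incompressible, and $s$ is arbitrary.

Finally, if $g_i=w_ig_{\mathcal X_i}$, then $K_i=\frac{n_i+1}{w_i}(x_i-b_i)$. Since $\langle v_i,x_i-b_i\rangle=u_i(x)-u_i(b_i;x_{-i})$, the equation $\delta(v)=0$ is (HG) with the stated weights. ∎

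**Proof of Corollary 1.** A product of bodies of dimensions $k,l\ge1$ has at least $(k+1)(l+1)>k+l+1$ extreme points. So a simplex is not a nontrivial product, and the first claim follows from Theorem 1.

If the incompressible games are the harmonic games, then (a) holds, because it holds for the canonical metrics. Hence $g_i=w_ig_{\mathcal X_i}$. The games (B.2) are harmonic only if all $w_i$ are equal. The converse is the last assertion of Theorem 1. ∎

**Proof of Corollary 2.** The decomposition is given by Theorem 1, and volume preservation by Liouville's theorem. By (KE), the conserved function $E$ of Proposition 2 equals $\sum_i(n_i+1)D_{\mathcal X_i}(b_i,x_i)$ up to a constant.

In score coordinates, $E$ is convex with a unique minimizer, so it grows at least linearly. The volume density $e^{-E/2}$ is therefore integrable. The flow is complete because $v$ is bounded, and Poincaré's recurrence theorem applies. ∎

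**Proof of Corollary 3.** A symmetry $T$ with linear part $L$ satisfies $K_i(Tx)=LK_i(x)$. Hence $Z_i^\perp$ is invariant under all the maps $L$, and $Z_i$ is either $\{0\}$ or $\mathbb R^{n_i}$. In the first case, (B.1) gives $v_i\equiv0$. In the second, the matrix $M$ of Step 3 commutes with all the maps $L$. Its eigenspaces are then invariant, so $r=1$ and $g_i$ is a multiple of $g_{\mathcal X_i}$.

Permutations act irreducibly on vectors with zero sum. The metrics $\sum_ax_a^{q-2}dx_a^2$, $0\le q<1$, are not multiples of the Shahshahani metric. This settles the log-barrier and the Tsallis entropies.

Unitary conjugation acts irreducibly on traceless Hermitian matrices $Y$, where the conjugate of the negative von Neumann entropy is $\psi(Y)=\log\operatorname{tr}e^Y$. Let $Y$ be diagonal with distinct entries $y_a$, and put $x_a=e^{y_a-\psi}$. The Hessian splits into the diagonal directions and one real plane for each pair $a<a'$, and
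$$\det\nabla^2\psi(Y)=C\prod_ax_a\prod_{a<a'}\Big(\frac{x_a-x_{a'}}{y_a-y_{a'}}\Big)^2.$$
As $t\to\infty$, this gives $\log\det\nabla^2\psi(tY)=\alpha t-d(d-1)\log t+O(1)$, while $\psi(tY)=\beta t+O(1)$, for some constants $\alpha,\beta$. So $\log\det\nabla^2\psi+\lambda\psi$ is not affine for any $\lambda$, and the metric is not a multiple of the canonical one. ∎

## Appendix C. Proofs on extensive-form games

**Proof of Proposition 3.** Let $n=\dim\mathcal X$. By Lemma A.1, it suffices to show that the conjugate $\psi$ of the proposed function makes $\log\det\nabla^2\psi+(n+1)\psi$ affine.

(i) Multiplying a regularizer by $w$ replaces its conjugate $\psi(y)$ by $w\psi(y/w)$, which divides the constant in the exponent of (KE) by $w$. Each summand thus has constant $n+1$, and so does the sum.

(ii) Let $d_a=\dim\mathcal Y_a$ and $\psi_a=\psi_{\mathcal Y_a}$, so that $n+1=\sum_a(d_a+1)$. The conjugate is
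$$\psi(s,y)=\log\sum_{a=0}^m\exp(s_a+\psi_a(y_a)),\qquad s_0=0.$$
Its gradient is the point of the join with $t_a=\exp(s_a+\psi_a-\psi)$ and $z_a=\nabla\psi_a(y_a)$. This is a diffeomorphism onto $\mathcal X^\circ$. The Hessian, evaluated on a direction $(\dot s,\dot y)$, is
$$\operatorname{Var}_{a\sim t}\big(\dot s_a+\langle z_a,\dot y_a\rangle\big)+\sum_at_a\langle\nabla^2\psi_a\,\dot y_a,\dot y_a\rangle .$$
The substitution $\dot s_a'=\dot s_a+\langle z_a,\dot y_a\rangle-\langle z_0,\dot y_0\rangle$ has determinant one and makes this form block diagonal. The variance block has determinant $\prod_at_a$. Hence $\det\nabla^2\psi=\prod_at_a^{d_a+1}\det\nabla^2\psi_a$, and (KE) for each $\psi_a$ gives
$$\log\det\nabla^2\psi=\sum_a(d_a+1)\big[(s_a+\psi_a-\psi)-\psi_a\big]+\text{affine}=-(n+1)\psi+\text{affine}.\qquad∎$$

**Proof of Theorem 2.** Let $\mathcal X_I$ be the strategy polytope of the subtree rooted at $I$. It is the join, over $a\in\mathcal A_I$, of the products $\prod_{J\in\mathcal C(Ia)}\mathcal X_J$. The full polytope is $\mathcal X=\prod_{J\in\mathcal C(\varnothing)}\mathcal X_J$.

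By Proposition 3 and induction, $h_{\mathcal X_I}$ is the dilated entropy of the subtree with $w_I=1$ and the remaining weights given by (3). One more application of part (i) gives $h_{\mathcal X}$. The metrics in the statement are therefore exactly the metrics $\bigoplus_{J\in\mathcal C(\varnothing)}w_Jg_{\mathcal X_J}$, and these are of Einstein type.

For the converse, we first show that a join of at least two polytopes is not a nontrivial product. The faces $\{t_0=1\}$ and $\{t_0=0\}$ partition its vertices, and their direction spaces intersect only in $0$. In a product $P\times Q$, every face is a product of faces. If two nonempty faces partition the vertices, they must have the form $P_1\times Q$ and $P_2\times Q$, possibly after exchanging $P$ and $Q$. Both direction spaces then contain that of $Q$, so $Q$ is a point.

Now take any decomposition $\mathcal X=\prod_k\mathcal X^k$. For $J\in\mathcal C(\varnothing)$, a translate of $\mathcal X_J$ is a face of $\mathcal X$, and hence a product of faces of the $\mathcal X^k$. By the previous paragraph, it is parallel to a single factor. Counting dimensions, each $\mathcal X^k$ is a product of some of the $\mathcal X_J$. Proposition 3(i) then shows that every metric of Einstein type has the form above. ∎

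## Appendix D. Proofs of the regret bounds

Throughout, $h$, $\psi$ and $D$ are the canonical objects of $\mathcal X$. In Sections D.1 and D.2 we fix $p\in\mathcal X^\circ$ and put
$$G(y)=h(p)+\psi(y)-\langle p,y\rangle=D(p,\nabla\psi(y)).$$
This function has positive definite Hessian and attains its minimum $0$. For $t>0$, the set $\Omega_t=\{G\le t\}$ is therefore a convex body with smooth, positively curved boundary. When $n=1$, boundary integrals are sums over the two endpoints.

By (KE),
$$\det\nabla^2G=\operatorname{vol}(\mathcal X)\,e^{-(n+1)G}\rho,$$
where $\rho$ is the exponential of an affine function. Define
$$V(t)=\frac1{\operatorname{vol}\mathcal X}\int_{\Omega_t}\det\nabla^2G=\mathbb P(D(p,x)\le t),\qquad A(t)=\int_{\Omega_t}\rho .$$
Both functions are smooth and positive on $(0,\infty)$ and vanish as $t\downarrow0$, and $V(\infty)=1$. By the coarea formula,
$$A'(t)=\int_{\partial\Omega_t}\frac{\rho}{|\nabla G|}>0,\qquad V'(t)=e^{-(n+1)t}A'(t).\tag{D.1}$$

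### D.1. A monotonicity formula

**Lemma D.1.** *The function $c(t)=V(t)^{1/n}A'(t)/A(t)$ is nonincreasing on $(0,\infty)$.*

*Proof.* Fix $t>0$. Let $\mu$ be the probability measure on $\partial\Omega_t$ with density $\rho/(A'(t)|\nabla G|)$, and put
$$Q=\langle(\nabla^2G)^{-1}\nabla G,\nabla G\rangle,$$
which is positive on $\partial\Omega_t$.

*Step 1: the mean of $Q$.* The rows of the cofactor matrix of a Hessian are divergence-free. So the vector field $\det(\nabla^2G)(\nabla^2G)^{-1}\nabla G$ has Euclidean divergence $n\det\nabla^2G$. The divergence theorem on $\Omega_t$ gives
$$nV(t)=e^{-(n+1)t}\int_{\partial\Omega_t}\frac{Q\rho}{|\nabla G|}=V'(t)\int Q\,d\mu.$$
By Jensen's inequality,
$$\int Q^{-1}d\mu\ge\frac{V'}{nV}.\tag{D.2}$$

*Step 2: the support function of $\Omega_t$.* For a unit vector $\theta$, let $y(t,\theta)$ be the point of $\partial\Omega_t$ with outer normal $\theta$. It is determined by $G(y)=t$ and $\nabla G(y)=r\theta$ with $r>0$, and it is smooth in $(t,\theta)$ by the implicit function theorem.

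Differentiating these equations in $t$ gives $r\langle\theta,\partial_ty\rangle=1$ and $\partial_ty=(\partial_tr)(\nabla^2G)^{-1}\theta$. Hence $\partial_tr=r/Q$. The support function $S(t,\theta)=\langle\theta,y(t,\theta)\rangle$ of $\Omega_t$ thus satisfies
$$\partial_tS=\frac1{|\nabla G|},\qquad\partial_t^2S=-\frac1{|\nabla G|\,Q}.\tag{D.3}$$

*Step 3: comparison with a Minkowski-linear family.* Support functions of smooth, positively curved bodies form a convex cone that is $C^2$-open among smooth functions on the sphere. For small $|\varepsilon|$, the function $S(t,\cdot)+\varepsilon\,\partial_tS(t,\cdot)$ is therefore the support function of such a body $L_\varepsilon$.

Minkowski combinations of these bodies correspond to convex combinations of the parameters $\varepsilon$. A measure with log-concave density is log-concave under Minkowski combinations of convex sets [21]. Hence the smooth function $m(\varepsilon)=\int_{L_\varepsilon}\rho$ satisfies $m''(0)\le m'(0)^2/m(0)$.

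If the support function of a body in this cone moves with velocity $f$, its boundary moves with normal velocity $f(\nu)$, where $\nu$ is the outer normal. Its $\rho$-measure then changes at the rate $\int f(\nu)\rho$, the integral being taken over the boundary. By (D.1) and (D.3), we get $m(0)=A(t)$ and $m'(0)=A'(t)$.

Next, apply the same formula along the segment of support functions from $L_\varepsilon$ to $\Omega_{t+\varepsilon}$. Its endpoints differ by $\frac12\varepsilon^2\partial_t^2S+o(\varepsilon^2)$, uniformly in $\theta$, and the whole segment converges to $S(t,\cdot)$ in $C^2$. Therefore
$$A(t+\varepsilon)-m(\varepsilon)=\frac{\varepsilon^2}2\int_{\partial\Omega_t}\partial_t^2S(t,\nu)\,\rho+o(\varepsilon^2).$$
Together with (D.2) and (D.3), this gives
$$A''=m''(0)-A'\int Q^{-1}d\mu\le\frac{A'^2}A-\frac{A'V'}{nV}.$$
Dividing by $A'$, we obtain $(\log c)'\le0$. ∎

### D.2. A differential inequality

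**Lemma D.2.** *The function $U=V^{1/n}$ satisfies $U'\ge1-U$ on $(0,\infty)$.*

*Proof.* Put
$$B(t)=e^{-(n+1)t}A(t)=\int_0^te^{-(n+1)(t-s)}V'(s)\,ds.$$
Then $B(0+)=0$, and $B(\infty)=0$ by dominated convergence. By (D.1) and the definition of $c$,
$$cB=UV'=nVU'.\tag{D.4}$$
We also have $B'=V'-(n+1)B$ and $(n+1)UV'=n(U^{n+1})'$. Hence
$$B'=V'-\frac nc\,(U^{n+1})'.\tag{D.5}$$

Fix $t>0$. By (D.4), it suffices to show that $c(t)B(t)\ge nV(t)(1-U(t))$.

*Case $c(t)\ge n$.* By Lemma D.1, $c\ge n$ on $(0,t]$. So (D.5) gives $B'\ge V'-(U^{n+1})'$ there. Integrating over $(0,t]$ yields $B(t)\ge V(t)(1-U(t))$, and the claim follows.

*Case $c(t)<n$.* For $s\ge t$ we have $c(s)\le c(t)<n$. So (D.5) gives
$$-c(t)B'(s)=\frac{c(t)}{c(s)}\,n\,(U^{n+1})'(s)-c(t)V'(s)\ \ge\ n\,(U^{n+1}-V)'(s).$$
Integrating over $[t,\infty)$ and using $U(\infty)=V(\infty)=1$ yields $c(t)B(t)\ge n\,[V(t)-U(t)^{n+1}]$, which is the claim. ∎

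### D.3. Proof of Theorem 3

For $p\in\mathcal X^\circ$, Lemma D.2 says that $e^t(1-U(t))$ is nonincreasing. It starts at $1$, so $U(t)\ge1-e^{-t}$. This is (4).

For $p\in\partial\mathcal X$, take interior points $p_k\to p$. Since $h$ is continuous on $\mathcal X$, the event $\{D(p,x)\le t\}$ contains $\limsup_k\{D(p_k,x)\le t\}$. So (4) passes to the limit.

The right-hand side of (4) is the distribution function of the maximum of $n$ independent standard exponentials, whose mean is $H_n$. Hence $\mathbb E\,D(p,x)\le H_n$, with equality if and only if (4) is an equality for all $t$.

Suppose that $\mathcal X$ is a pyramid with apex $p$. It is affinely equivalent to the join of the point $\mathcal Y_0=\{p\}$ and its base, and the formula for $\psi$ in Appendix C gives $D(p,x)=-\log t_0$. The set $\{t_0\ge e^{-t}\}$ is a copy of $\mathcal X$ scaled by $1-e^{-t}$, so equality holds.

Conversely, suppose that equality holds, and translate $\mathcal X$ so that $b=0$. Then $\mathbb P(D(p,x)>t)\ge e^{-t}$ for all $t\geq0$, so $\mathbb E\,e^{D(p,x)}=\infty$. By (KE),
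$$\mathbb E\,e^{D(p,x)}=C'\int_{\mathbb R^n}\exp\big(-n\,[\psi(y)-\langle-p/n,y\rangle]\big)\,dy$$
for a finite constant $C'$. This integral is finite if $-p/n\in\mathcal X^\circ$, because the bracket is then convex with a unique minimizer. Hence $-p/n\notin\mathcal X^\circ$.

We finish with the classical equality case of Minkowski's centroid inequality. Write the uniform point as $x=p+s(q-p)$, where $q$ is the far endpoint of the chord from $p$ through $x$. In polar coordinates around $p$, the variable $s$ has density $ns^{n-1}$ on $[0,1]$ and is independent of $q$. So $\mathbb E\,x=0$ gives $\mathbb E\,q=-p/n$.

This point lies on $\partial\mathcal X$, and a supporting hyperplane $\Pi$ through it must contain $q$ almost surely. Almost every point of $\mathcal X$ therefore lies in the closed set $\operatorname{conv}(\{p\}\cup(\mathcal X\cap\Pi))$. So $\mathcal X$ equals this set, and it is a pyramid with apex $p$. ∎

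### D.4. Proof of Corollary 4

By (KE), the random vector $y=\nabla h(x)$ has an exponentially decaying density, so $\bar y$ is well defined. For every $p\in\mathcal X$, the function $G(y)=D(p,\nabla\psi(y))$ is convex. Jensen's inequality and Theorem 3 give
$$D(p,\bar x)=G(\bar y)\le\mathbb E\,G(y)\le H_n.$$
Part (i) follows from (1), since $H_n-\log(n+1)$ increases to Euler's constant.

For (ii), we use Klartag's estimate [13, Theorem 1.1]: the function $\varphi$ of Fact 1 satisfies $\operatorname{tr}\nabla^2\varphi\le2\max_{z\in P}|z|^2$ everywhere. For an invertible matrix $L$, the function $\varphi\circ L^\top$ is, up to a constant, the solution for $LP$. Hence
$$\operatorname{tr}(L\,\nabla^2\varphi\,L^\top)\le2\max_{z\in P}|Lz|^2.$$
Letting $L\to e_1\xi^\top$ and rescaling, we get
$$\langle\nabla^2\psi\,\xi,\xi\rangle\le2(n+1)\max_{x\in\mathcal X}\langle\xi,x-b\rangle^2.$$
For $\xi=v_t$, the maximum is at most $1$. With $y_t=\bar y+\eta\sum_{s<t}v_s$, Taylor's formula gives
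$$G(y_{t+1})\le G(y_t)-\eta\langle v_t,p-x_t\rangle+(n+1)\eta^2.$$
We sum over $t\le T$ and use $G\geq0$ and $G(y_1)\le H_n$. The regret is then at most $H_n/\eta+(n+1)\eta T=2\sqrt{(n+1)H_nT}$. ∎

## References

[1] J. Abdou, N. Pnevmatikos, M. Scarsini, and X. Venel. Decomposition of games: some strategic considerations. *Math. Oper. Res.* 47, 2022.

[2] R. J. Berman and B. Berndtsson. Real Monge–Ampère equations and Kähler–Ricci solitons on toric log Fano varieties. *Ann. Fac. Sci. Toulouse Math.* 22, 2013. arXiv:1207.6128.

[3] R. J. Berman and B. Berndtsson. Symmetrization of plurisubharmonic and convex functions. *Indiana Univ. Math. J.* 63, 2014.

[4] R. J. Berman and B. Berndtsson. The volume of Kähler–Einstein Fano varieties and convex bodies. *J. Reine Angew. Math.* 723, 2017. arXiv:1204.1308.

[5] S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.

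[6] O. Candogan, I. Menache, A. Ozdaglar, and P. A. Parrilo. Flows and decompositions of games: harmonic and potential games. *Math. Oper. Res.* 36, 2011.

[7] N. N. Čencov. *Statistical Decision Rules and Optimal Inference*. American Mathematical Society, 1982.

[8] A. Colesanti. From the Brunn–Minkowski inequality to a class of Poincaré-type inequalities. *Commun. Contemp. Math.* 10, 2008.

[9] D. Cordero-Erausquin and B. Klartag. Moment measures. *J. Funct. Anal.* 268, 2015.

[10] Z. Fan, C. Kroer, and G. Farina. On the optimality of dilated entropy and lower bounds for online learning in extensive-form games. *NeurIPS*, 2024.

[11] R. Hildebrand. Canonical barriers on convex cones. *Math. Oper. Res.* 39, 2014.

[12] S. Hoda, A. Gilpin, J. Peña, and T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. *Math. Oper. Res.* 35, 2010.

[13] B. Klartag. Logarithmically-concave moment measures I. In *Geometric Aspects of Functional Analysis*, Springer, 2014. arXiv:1309.2767.

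[14] B. Klartag and A. V. Kolesnikov. Extremal Kähler–Einstein metric for two-dimensional convex bodies. arXiv:1710.04618, 2017.

[15] J. Kwon and P. Mertikopoulos. A continuous-time approach to online optimization. *J. Dyn. Games* 4, 2017.

[16] J. Lazarsfeld, A. Barakat, J. Abernethy, V. Muthukumar, G. Piliouras, A. Wibisono, and J. Ziani. Linear last-iterate convergence rates for optimistic learning in harmonic games. arXiv:2610.18560, 2026.

[17] D. Legacci, P. Mertikopoulos, and B. Pradelski. A geometric decomposition of finite games: convergence vs. recurrence under exponential weights. *ICML*, 2024. arXiv:2405.07224.

[18] D. Legacci, P. Mertikopoulos, C. H. Papadimitriou, G. Piliouras, and B. Pradelski. No-regret learning in harmonic games: extrapolation in the face of conflicting interests. *NeurIPS*, 2024. arXiv:2412.20203.

[19] A. Letcher, D. Balduzzi, S. Racanière, J. Martens, J. Foerster, K. Tuyls, and T. Graepel. Differentiable game mechanics. *J. Mach. Learn. Res.* 20, 2019.

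[20] P. Mertikopoulos and W. H. Sandholm. Riemannian game dynamics. *J. Econom. Theory* 177, 2018.

[21] A. Prékopa. Logarithmic concave measures with application to stochastic programming. *Acta Sci. Math. (Szeged)* 32, 1971.

[22] H. Shima. *The Geometry of Hessian Structures*. World Scientific, 2007.

[23] X.-J. Wang and X. Zhu. Kähler–Ricci solitons on toric manifolds with positive first Chern class. *Adv. Math.* 188, 2004.

[24] N. Zhou, J. Dong, Y. Li, and B. Wang. On the decomposition of differential game. arXiv:2411.03802, 2024.
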